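# A Short Analysis of a Real Royal Road Function for Population Size Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Storch and Wegener (2004) have shown that crossover can be essential in a population of only two individuals. Their strongest theorem states that a steady-state genetic algorithm with one-point crossover optimizes an explicit function $\mathrm R_n^{1*}$ in expected time $O(n^6)$. We give a short proof for the same algorithm and the same function. It consists of one formula for the offspring distribution and two applications of additive drift. The proof gives the bound for every initial population, and for the worst initial population the bound is tight. We also prove the accompanying exponential lower bound for mutation-based plus and comma strategies with uniform initialization, mutation probability at most $1/2$, and selection that never favors a worse individual.

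## 1 Introduction and History

One way to justify crossover is to exhibit a function that a simple genetic algorithm (GA) maximizes in polynomial time and that is hard for evolution strategies, which use mutation alone. The royal road functions of Mitchell, Forrest, and Holland (1992) were meant to favor crossover but turned out to be easy for hill-climbers (Mitchell, Holland, and Forrest (1994)). Jansen and Wegener (2001a) obtained an exponential gap with their *real* royal road functions, using a population that grows with the dimension $n$. Storch and Wegener (2004) reduced the population size to 2. For later developments see Sudholt (2018) and Dang, Opris, and Sudholt (2023).

For their first examples, one of which uses uniform crossover, Storch and Wegener bound the success probability. Our subject is their final result, Theorem 11, which bounds the expected time: the (2+1)GA with one-point crossover optimizes $\mathrm R_n^{1*}$ in expected time $O(n^6)$. (Numbers of their statements refer to the technical report.) Theirs is the only proof that we know.

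The function has a plateau and a local optimum above it. The difficult case arises when both individuals lie on the plateau. The original proof bounds the expected time to escape by $O(n^9)$. It must therefore also show that this case is unlikely, which requires following the run from its initialization with Chernoff bounds, a coupon collector argument, and a comparison of mutation probabilities. The walks of one and of two individuals on the plateau are handled by two case analyses of crossover, combined with coin-tossing and restart arguments.

Our main observation is that one-point crossover pushes a pair of plateau points *towards* the local optimum. The difficult case then costs only $O(n^6)$ steps, so its probability no longer matters. The early part of the run needs only a fitness level argument, and one calculation covers both walks. No tail bounds or restarts occur. The calculation also corrects a symmetry assertion in the original proof (see the remark after Lemma 2).

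The general techniques are known. Additive drift was introduced to this area by He and Yao (2004), and Lengler (2018) describes the device of adding a constant to the potential outside the target. Plateau walks have been studied by Jansen and Wegener (2001b). For turning an unbiased walk into one with drift by a nonlinear potential, see Göbel, Kötzing, and Krejca (2018). Our lower bound uses exponential weights summed over a population, an idea of Neumann, Oliveto, and Witt (2009); see also Doerr (2020).

Section 2 contains the definitions. Section 3 proves the lower bound without crossover (Proposition 1), whose proof is omitted in the original paper. Section 4 is independent of it and analyses the (2+1)GA (Theorem 5).

## 2 The Steady-State (2+1)GA and Its Royal Road

The population of the (2+1)GA consists of two different points $x,y\in\{0,1\}^n$. Storch and Wegener choose the first population randomly, while we allow any choice. One step works as follows.

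- **Search.** Take $x$, $y$, or $\mathrm{crossover}(x,y)$, each with probability $1/3$. Flip each bit of this string independently with probability $1/n$ to obtain the offspring $z$.
- **Selection.** If $z\in\{x,y\}$, nothing changes. Otherwise delete a worst point of $\{x,y,z\}$, breaking ties uniformly at random.

One-point crossover chooses a cut $c\in\{1,\dots,n-1\}$ and an order of the parents uniformly at random. Its *child* has the first $c$ bits of the first parent and the remaining bits of the second. The optimization time is the number of fitness evaluations until an optimum is evaluated.

Let $n=6m$ be sufficiently large, let $\|x\|$ be the number of ones in $x$, and let $H$ denote Hamming distance. Define
$$a_k:=1^k0^{m-k}1^{5m-k}0^k\quad(0\le k\le m),\qquad P:=\{a_3,\dots,a_m\}.$$
Note that $H(a_k,a_l)=2|k-l|$. The function to be maximized is
$$\mathrm R_n^{1*}(x):=\begin{cases}
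15m&\text{if }x=1^n,\\
14m&\text{if }x=a_0,\\
13m&\text{if }x\in P,\\
6m+i&\text{if }x=0^{n-i}1^i,\ 0\le i<5m,\\
6m-\|x\|&\text{otherwise.}
\end{cases}$$
A path leads from $0^n$ to the local optimum $a_0$. If one individual stays there while the other crosses the plateau $P$ to $a_m$, crossover can combine them into $1^n$.

We use the abbreviations
$$\rho:=\frac1{n-1},\qquad \gamma:=\frac13\Bigl(1-\frac1n\Bigr)^n\ge\frac1{12},\qquad q:=\gamma\rho^2=\Theta(n^{-2}).$$
Each cut has probability $\rho$. The probability of taking a given parent and mutating it into a given point at distance $d$ is $\gamma\rho^d$.

The only result that we quote is the **additive drift theorem** (He and Yao (2004); Theorem 1 in Lengler (2018)). Let $\Phi\ge0$ be a function on the states of a finite Markov chain. If, from every state with $\Phi>0$, one step decreases $\Phi$ by at least $\delta>0$ in expectation, then the expected time until $\Phi=0$ is at most $(\max\Phi)/\delta$.

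## 3 Evolution Strategies without Crossover

By an *evolution strategy* we mean the following kind of algorithm, with arbitrary $\mu$ and $\lambda$. Generation 0 consists of $\mu$ uniformly random points. Each later generation creates $\lambda$ offspring, each by selecting a parent and flipping its bits independently with some probability $p\le1/2$, which may depend on the run so far. Then $\mu$ survivors are selected, either always from the offspring (comma strategy) or always from parents and offspring together (plus strategy).

We require every selection to be *monotone*: conditioned on the run up to the formation of the pool of candidates, a fitter candidate is chosen at least as often in expectation as a less fit one. This includes uniform, truncation, tournament, and fitness-proportional selection.

**Proposition 1.** *An evolution strategy optimizes $\mathrm R_n^{1*}$ within $N$ evaluations with probability at most $N(N+1)2^{-m}$. In particular, it needs more than $2^{n/18}$ evaluations with probability $1-2^{-\Omega(n)}$.*

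*Proof.* Give $x$ the weight $w(x):=\max\{1,2^{\|x\|-5m}\}$. If $x$ has $u$ ones and is mutated into $z$, then
$$\mathrm E\bigl(2^{\|z\|}\bigr)=(2-p)^u(1+p)^{n-u}.$$
This expression is non-decreasing in $u$, and for $u\ge5m$ it is at most $2^ue^{p(n-u)-pu/2}\le2^u$. So it is always at most $2^{5m}w(x)$, and $\mathrm E(w(z))\le w(x)+1$. Taking $x=0^n$ and $p=1/2$ shows that a uniform point has expected weight at most 2.

For $x\ne1^n$ we have $w(x)=\max\{1,2^{m-\mathrm R_n^{1*}(x)}\}$, a non-increasing function of the fitness. Consider a selection from a pool without $1^n$, and let $r_x$ be the expected number of times that $x$ is chosen. Then $\sum_{x,y}(r_x-r_y)(w(x)-w(y))\le0$. Expanding the sum shows that the expected average weight of the selected individuals is at most the average weight of the pool.

Let $G_t$ be the event that $1^n$ does not occur in generations $0,\dots,t$, with $G_{-1}$ the certain event. Let $W_t$ be the average weight of the population after generation $t$. By induction, the two observations above give $\mathrm E(W_t\mathbf 1_{G_t})\le t+2$ and $\mathrm E(w(z)\mathbf 1_{G_{t-1}})\le t+2$ for each $z$ created in generation $t$. Since $w(1^n)=2^m$, such a $z$ is the first optimum with probability at most $(t+2)2^{-m}$. The first $N$ evaluations belong to generations $t\le N-1$, and the union bound proves the claim. □

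## 4 The (2+1)GA with One-Point Crossover

We first compute how likely the points $a_k$ are to be created. The case $i=0$ is included, so the result serves for both walks on the plateau. The constants in $O$-terms never depend on $i$, $j$, or $k$.

**Lemma 2.** *Let the population be $\{a_i,a_j\}$ with $0\le i<j\le m$. For $k\in\{0,\dots,m\}\setminus\{i,j\}$ write $\alpha:=|k-i|$ and $\beta:=|k-j|$. The offspring equals $a_k$ with probability $p_k=s_k+b_k$, where*
$$s_k=\gamma(1+i\rho)(\rho^{2\alpha}+\rho^{2\beta})+\gamma\,\frac{n-2j+1}{n-1}\,\rho^{\alpha+\beta},\qquad 0\le b_k=O(\rho^{\alpha+1}+\rho^{\beta+3}).$$
*If $j\ge i+2$, then $b_{i+1}\ge q$.*

*Proof.* The parents differ exactly at the positions $i+1,\dots,j$ and $n-j+1,\dots,n-i$. The $2i$ cuts with $c\le i$ or $c\ge n-i$ return a parent, each parent with total probability $i\rho$. Together with the steps without crossover they give the first term of $s_k$. The cuts with $j\le c\le n-j$ join the left half of one parent to the right half of the other. Such a child has distance $\alpha+\beta$ from $a_k$, which gives the second term.

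A cut with $i<c<j$ has the two possible children
$$A_c=1^c0^{m-c}1^{5m-i}0^i,\qquad B_c=1^i0^{c-i}1^{j-c}0^{m-j}1^{5m-j}0^j,$$
and
$$H(A_c,a_k)=\alpha+|k-c|,\qquad
H(B_c,a_k)=\begin{cases}2\beta+(c-i)&\text{if }k\ge c,\\ \alpha+\beta+(j-c)&\text{if }k<c.\end{cases}$$
The cut $n-c$ gives the same two distances. Indeed, reversing a string and complementing its first and last $m$ bits is an isometry that fixes $a_0,\dots,a_m$ and maps the children of the cut $c$ to those of the cut $n-c$. Thus the remaining cuts contribute
$$b_k=\gamma\rho\sum_{i<c<j}\bigl(\rho^{H(A_c,a_k)}+\rho^{H(B_c,a_k)}\bigr).$$
As $\alpha,\beta\ge1$, summing geometric series proves the upper bound. For $k=i+1<j$, the term of $A_{i+1}$ alone equals $q$. □

Each value of $\alpha$ or $\beta$ belongs to at most two indices $k$, so sums over $k$ are also bounded by geometric series. In particular, $\sum_kp_k\le Cq$ for a constant $C\ge1$.

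*Remark.* The part $s_k$ is invariant under the reflection $k\mapsto i+j-k$, but $b_k$ is not. For $j-i\ge3$, Lemma 2 gives $p_{i+1}-p_{j-1}\ge q-O(n^{-3})$. The proof of Lemma 9 of Storch and Wegener treats these two probabilities as equal. The difference works in favor of the algorithm, and the next proof exploits it.

**Lemma 3.** *If both individuals lie in $P$, the expected time until $a_0$ or $1^n$ is created is $O(n^6)$.*

*Proof.* Let the population be $\{a_i,a_j\}$ with gap $g:=j-i\ge1$. Apart from $a_0$ and $1^n$, only an offspring $a_k$ with $k\in K:=\{3,\dots,m\}\setminus\{i,j\}$ can change the population. In this case each of the three points is deleted with probability $1/3$, so the sum of the indices changes on average by $d_k/3$, where $d_k:=2k-i-j$. We claim that
$$D:=\sum_{k\in K}p_kd_k\le\begin{cases}-q\max\{g-2,0\}+O(n^{-3})&\text{if }i\ge4,\\ O(n^{-2})&\text{if }i=3.\end{cases}\tag{1}$$

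In $\sum b_kd_k$, the terms with $k<i$ are non-positive. The term $k=i+1$ is present if $g\ge2$, and it is at most $-q(g-2)$. For $k\ge i+2$ we have $d_k\le\min\{2\alpha,n\}$, so these terms add at most $\sum O(\alpha\rho^{\alpha+1}+n\rho^{\beta+3})=O(n^{-3})$.

In $\sum s_kd_k$, the reflection preserves $s_k$ and negates $d_k$, so the terms with $i<k<j$ cancel. The terms with $k<i$ are negative. Those with $k\ge j+2$ add at most $\sum O(n\rho^{2\beta})=O(n^{-3})$. There remains $k=j+1$, if $j<m$. For $i\ge4$ this term is cancelled by $k=i-1$. For $i=3$ it equals $(q+O(n^{-3}))(g+2)$, which exceeds $q\max\{g-2,0\}$ by only $O(n^{-2})$. This proves (1).

For $g\le2$, (1) gives no progress, so we add a small penalty for these gaps. Put $\eta:=1/(12C)$ and
$$V:=i+j+h(g),\qquad h(1):=\eta+\eta^2,\quad h(2):=\eta,\quad h(g):=0\ \text{ for }g\ge3.$$
Let $\Delta$ be the expected change of $V$ in one step, where creating $a_0$ or $1^n$ counts as no change. The gap changes with probability at most $Cq$. If $i\ge4$, then with probability at least $q/3$ the point $a_{i-1}$ replaces $a_i$ and the gap grows by one. Hence, for $i\ge4$,
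$$\Delta\le O(n^{-3})+\begin{cases}
-\eta^2q/3&\text{if }g=1,\\
Cq\eta^2-\eta q/3=-\eta q/4&\text{if }g=2,\\
2Cq\eta-q/3=-q/6&\text{if }g\ge3.
\end{cases}$$
So $\Delta\le-\delta n^{-2}$ for a constant $\delta>0$. For $i=3$ we have $\Delta\le O(n^{-2})$, and mutation of $a_3$ creates $a_0$ with probability at least $\gamma n^{-6}$.

Let $\Phi:=V+Ln^4$ until $a_0$ or $1^n$ is created, and $\Phi:=0$ afterwards. The expected change of $\Phi$ is at most $\Delta$ for $i\ge4$ and at most $\Delta-\gamma Ln^{-2}$ for $i=3$. For a large enough constant $L$, both bounds are at most $-\delta n^{-2}$. Since $\Phi=O(n^4)$, the drift theorem proves the lemma. □

**Lemma 4.** *If the population consists of $a_0$ and a point of $P$, the expected time until $1^n$ is created is $O(n^4)$.*

*Proof.* Until $1^n$ is created, the population has the form $\{a_0,a_j\}$ with $j\ge3$, and a new point $a_k\in P$ replaces $a_j$ with probability $1/2$. Lemma 2 with $i=0$ gives
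$$0\le p_k-\gamma\rho^{2\beta}=O(\rho^{k+1}+\rho^{\beta+3}).$$
Since $k\ge3$, we can split the transition probabilities as follows. The index $j$ makes a *regular* move to each of its neighbors in $\{3,\dots,m\}$ with probability exactly $q/2$. All additional moves together have probability at most $C'n^{-4}$ for a constant $C'$.

Put $M:=\sqrt{48(C'+1)}$ and $\varphi(j):=\cosh(M(j-3)/n)\in[1,\cosh M]$. We have
$$\varphi(j+1)+\varphi(j-1)=2\cosh(M/n)\,\varphi(j),\qquad \varphi(4)=\cosh(M/n)\,\varphi(3).$$
Thus, for $3\le j<m$, the regular moves increase $\varphi$ in expectation by at least
$$\frac q2\bigl(\cosh(M/n)-1\bigr)\varphi(j)\ge\frac{M^2}{48n^4}\,\varphi(j)=(C'+1)n^{-4}\varphi(j).$$
An additional move loses at most $\varphi(j)$. The net expected increase is therefore at least $n^{-4}$.

Let $\Psi:=1+\cosh M-\varphi(j)$ until $1^n$ is created, and $\Psi:=0$ afterwards. For $j<m$, its expected decrease is at least $n^{-4}$. For $j=m$, every cut $c\in\{m,\dots,5m\}$ with first parent $a_m$ has the child $1^n$. So $\Psi$ drops by at least 1 with probability at least $\gamma/3$, while it rises, by at most $\cosh M$, with probability $O(n^{-2})$. Again the expected decrease is at least $n^{-4}$. Since $\Psi=O(1)$, the drift theorem proves the lemma. □

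**Theorem 5.** *For every initial population of two different points, the (2+1)GA with one-point crossover optimizes $\mathrm R_n^{1*}$ in expected time $O(n^6)$. The constant does not depend on the initial population, so the bound also holds for random initialization.*

*Proof.* We stop as soon as $1^n$ is created. Let $Q:=P\cup\{a_0\}$. Every non-optimal point outside $Q$ has an integer fitness below $11m$ and a better Hamming neighbor: on the path take the next point, and elsewhere change a one into a zero. The best fitness in the population never decreases. Hence an individual lies in $Q$ after an expected time of at most $11m/(\gamma\rho)=O(n^2)$.

While it is the only individual in $Q$, it is not deleted. Some other point of $P$ has distance at most 6 from it. So both individuals lie in $Q$ after a further expected time of at most $1/(\gamma\rho^6)=O(n^6)$.

If both lie in $P$, Lemma 3 shows that $a_0$ replaces one of them after expected time $O(n^6)$. The population now consists of $a_0$ and a point of $P$, and Lemma 4 completes the proof. □

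We add two observations that are not needed for the theorem.

*The bound is tight for the worst initial population.* Start with $a_0$ and its Hamming neighbor $0^{m+1}1^{5m-1}$. Crossover returns a parent, and only an offspring in $P\cup\{1^n\}$ can change the population. Both parents have distance at least $2k$ from $a_k$ and at least $m$ from $1^n$. So a step changes the population with probability $O(n^{-6})$, and the expected time is $\Omega(n^6)$.

*The probabilities $1/3$ may be varied.* Suppose that the three options of the search step have probabilities that depend only on the two fitness values and are bounded below by a positive constant, and that equally fit parents are taken equally often. In Lemma 2 each contribution is multiplied by a factor $\Theta(1)$, and $s_k$ remains symmetric for $i\ge3$. Only constants change in the subsequent proofs, except that the two terms of order $qg$ in the case $i=3$ of (1) need not cancel.

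To repair this, add $\max\{g-G,0\}$ to $V$. An offspring $a_k$ raises the gap by at most $\min\{\alpha,\beta\}$. By Lemma 2, increases of the new term contribute $O(n^{-3})$ to $\Delta$ for $g<G$ and $O(n^{-2})$ for $g\ge G$, uniformly in $G$. For $i\ge4$ and a large constant $G$, the latter is absorbed by the negative term in (1). For $i=3$, replacing $a_i$ by $a_{j+1}$ has probability at least $s_{j+1}/3$ and lowers the new term by at least $g-G$. This offsets the contribution $s_{j+1}(g+2)/3$ up to $O(n^{-2})$, as required.

## Conclusions

The $O(n^6)$ bound for the (2+1)GA on $\mathrm R_n^{1*}$ does not depend on how the population reaches the plateau. Once this is known, the proof reduces to the offspring distribution of two parents $a_i$, $a_j$ and two potential functions. The analysis also shows that one-point crossover helps twice on this function. It assembles the optimum, as its designers intended, and it steers a population stranded on the plateau towards the local optimum.
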